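# Statewise Guarantees for Offline Model-based Reinforcement Learning and the Minimax Price of Deployment Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline model-based reinforcement learning (MBRL) with general model classes compare returns averaged over one initial distribution. Such averages can hide large losses. Even with unlimited data, the usual maximin policy can fall far below the behavior policy on half of the start states. We bound the *statewise* gap, in which gains at one start state cannot offset losses at another, uniformly over an arbitrary family $\mathcal N$ of start distributions. Only model-based concentrability is required.

Let $\sigma_K(\mathcal N)$ be the best probability of decoding one of $K$ messages from a single start state when messages are encoded as members of $\mathcal N$. For every convex family of atomless distributions, the minimax statewise gap over large model classes $\mathcal M$ is, up to absolute constants,

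$$\frac1{1-\gamma}\min_{K\ge1}\left\{\frac{K\,C\log|\mathcal M|}{(1-\gamma)^2N}+\sigma_K(\mathcal N)\right\},$$

where $C$ bounds the concentrability coefficient and $N$ is the sample size. A stationary policy attains this rate by planning in one model with an ensemble penalty whose weights are adapted to the policy.

## 1 Introduction and Related Works

Offline MBRL fits a world model to logged transitions and plans conservatively around it. Chen et al. (2025) study the policy that maximizes the worst-case return over a KL ball of radius $\epsilon$ around the maximum likelihood estimator (MLE). Write $H=1/(1-\gamma)$. Their Theorem 3.1 bounds the loss against a comparator with concentrability $C$ by a quantity of order $H^2\sqrt C(\sqrt\epsilon+N^{-1/4})$, suppressing the model complexity.

Faster rates are known for related maximin policies. Uehara and Sun (2022) obtain $H^2\sqrt{C\log(|\mathcal M|/\delta)/N}$ with the same coefficient. Wang et al. (2024) obtain variance-dependent, horizon-free bounds for episodic problems with a Hellinger-type coefficient.

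These results all average over a single initial distribution $d_0$, and the maximin policy can exploit that averaging. Consider two absorbing states with $d_0$ uniform. The behavior policy always plays a safe action that pays $1/4$. A risky action pays $1$ in one state and $0$ in the other, and the two candidate models disagree about which state is which. The data never separate these models. If the risky action is played with probabilities $a_1,a_2$ in the two states, the return averaged over the two models is $\frac H4+\frac H8(a_1+a_2)$. Both returns equal $H/2$ at $a_1=a_2=1$, so this is the unique maximin policy. From one of the two states it earns $0$, while the behavior policy earns $H/4$.

This raises our question: **which guarantees are possible state by state, and what does robustness to a given family of start distributions cost?**

Pointwise pessimism (Jin et al., 2021) protects all start states, as Li et al. (2022) emphasize. However, it needs a pointwise uncertainty quantifier, whose size model-based concentrability does not control. Practical methods use ensemble disagreement as a reward penalty (Yu et al., 2020) or as a reason to halt (Kidambi et al., 2020). We borrow both devices.

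The closest ideas come from selective prediction. Goldwasser et al. (2020) use disagreement among a few hypotheses to trade errors against abstentions, with a tradeoff of the same shape as ours for $\mathcal N=\{d_0\}$. Goel et al. (2026) extend that approach to imitation learning with a cumulative Hellinger stopping rule. Both use unlabeled test data, and neither treats return maximization under partial coverage. The quantity $\sigma_K$ is the one-shot success probability of channel coding (see Barman and Fawzi, 2018).

We make three contributions. (1) We strengthen the main theorem of Chen et al., and the bound of Uehara and Sun, to a statewise guarantee that holds uniformly over any family of start distributions. For $\mathcal N=\{d_0\}$ and a given coverage level, the stronger guarantee costs only a constant factor. (2) We prove a matching lower bound for every convex atomless family, with no logarithmic gap. (3) We give an algorithm that uses ordinary planning in the fitted model in place of robust planning.

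## 2 Background

**Offline Model-based Reinforcement Learning:** Each model $\phi$ in a finite class $\mathcal M$ is a kernel $P_\phi(r,s'|s,a)$ with $r\in[0,1]$. The true model $\phi^*$ belongs to $\mathcal M$. The dataset $\mathcal D_\mu$ has $N$ independent transitions, with $(s,a)\sim d_\mu$ and $(r,s')\sim P_{\phi^*}(\cdot|s,a)$. Our upper bounds allow any $d_\mu$. In our lower bounds, as in Chen et al., $d_\mu$ is the discounted occupancy of a behavior policy started from $d_0$.

Policies may be randomized and history-dependent. Let $V^\pi_\phi(s)$ be the expected discounted return, and let $v^\pi_\phi=V^\pi_\phi/H\in[0,1]$. Let $d^\pi_\nu$ be the normalized discounted occupancy of $\pi$ in the true model when $s_0\sim\nu$. Spaces are standard Borel and policies are universally measurable, so approximate maximizers in Bellman equations can be selected (Bertsekas and Shreve, 1978, Proposition 7.50).

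**Concentrability:** Let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $TV^2\le\mathsf h^2\le\min\{2TV,KL\}$. For $D\in\{TV,\mathsf h\}$, with $0/0=0$, define

$$C_D(\nu,\pi)=\max_{\phi\in\mathcal M}\frac{\mathbb E_{d^\pi_\nu}[D(P_\phi,P_{\phi^*})^2]}{\mathbb E_{d_\mu}[D(P_\phi,P_{\phi^*})^2]},\qquad \Gamma(\nu,\pi)=\min\{H^2C_{TV}(\nu,\pi),\,HC_{\mathsf h}(\nu,\pi)\}.$$

The coefficient used by Chen et al. and by Uehara and Sun is $C_{TV}(d_0,\pi^*)$. Both coefficients are at most the supremum of the density ratio $d_\nu^\pi/d_\mu$, and both can be finite when no density ratio exists.

**Statewise Gap:** We evaluate $\hat\pi$ against a comparator $\pi^*$ by

$$\mathrm{Gap}_\nu(\pi^*,\hat\pi)=\mathbb E_{s\sim\nu}\big[V^{\pi^*}_{\phi^*}(s)-V^{\hat\pi}_{\phi^*}(s)\big]_+ .$$

The positive part is inside the expectation. Dropping it gives the *averaged gap* of earlier work, which is never larger.

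**Decoding Probability:** For a nonempty family $\mathcal N$ of start distributions and an integer $K\ge1$, define

$$\sigma_K(\mathcal N)=\sup\frac1K\sum_{k=1}^K\nu_k(A_k),\qquad \omega_{\mathcal N}(u)=\min_{K\ge1}\{Ku+\sigma_K(\mathcal N)\}.$$

The supremum is over $\nu_1,\dots,\nu_K\in\mathcal N$ and disjoint measurable sets $A_1,\dots,A_K$. We have $1/K\le\sigma_K\le1$, and $K\sigma_K$ is nondecreasing.

## 3 Theoretical Results

Let $\bar\phi\in\mathcal M$ be a fitted model, and let $\Phi$ be any nonempty uncertainty set with

$$\Phi\subseteq\big\{\phi\in\mathcal M:\ \mathbb E_{\mathcal D_\mu}[\mathsf h^2(P_{\bar\phi},P_\phi)]\le\epsilon\big\}.\tag{1}$$

The KL ball of Chen et al. satisfies Eq. (1). Put $\epsilon_N=\epsilon+\log(2|\mathcal M|/\delta)/N$. Their theorem is stated with $|\Phi|$ in place of $|\mathcal M|$, and Appendix F shows why that needs correction. Our main bound is proved in Appendix A.

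**Theorem 3.1.** *Fix a family $\mathcal N$ and an integer $K\ge1$, and suppose that $\mathbb P(\phi^*\in\Phi)\ge1-\delta/2$. Let $\hat\pi$ be the stationary policy of Section 4, which depends only on $(\bar\phi,\Phi,\mathcal N,K)$. With probability at least $1-\delta$, simultaneously for all $\nu\in\mathcal N$ and all comparators $\pi^*$,*

$$\mathrm{Gap}_\nu(\pi^*,\hat\pi)\le H\Big(40K\,\Gamma(\nu,\pi^*)\,\epsilon_N+15\,\sigma_K(\mathcal N)\Big).\tag{2}$$

For $\mathcal N=\{d_0\}$ we have $\sigma_K=1/K$. Taking $K=\lceil(H^2C\epsilon_N)^{-1/2}\rceil$ then gives

$$\mathrm{Gap}_{d_0}(\pi^*,\hat\pi)\le\frac{95\sqrt C}{(1-\gamma)^2}\sqrt{\epsilon+\frac{\log(2|\mathcal M|/\delta)}N}\qquad\text{whenever }C_{TV}(d_0,\pi^*)\le C.$$

With $C_{\mathsf h}$ in place of $C_{TV}$, and $K$ chosen accordingly, the horizon factor is $(1-\gamma)^{-3/2}$. No such bound holds for the maximin policy. In the example of Section 1, its statewise gap is $H/8$ for every $N$, against a comparator with $\Gamma=0$.

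A standard likelihood argument (Zhang, 2006; Agarwal et al., 2020) removes the hypothesis $\phi^*\in\Phi$ for every finite class. We include it in Appendix B for completeness.

**Theorem 3.2.** *Let $\bar\phi$ be an MLE, and let $\Phi$ be the full set in Eq. (1) with $\epsilon=2\log(2|\mathcal M|/\delta)/N$. Then $\mathbb P(\phi^*\in\Phi)\ge1-\delta/2$.*

We next show that Eq. (2) is optimal family by family. Fix $\mathcal N$ on a space $\mathcal X$, and fix $d_0\in\mathcal N$. A *problem* consists of a state space containing $\mathcal X$, an action space, a class of at most $m$ models, and a behavior policy. Define

$$\mathfrak R=\sup_{\text{problems}}\ \inf_{\text{algorithms}}\ \sup_{\phi^*\in\mathcal M}\ \sup_{\nu\in\mathcal N,\ \pi^*:\ \Gamma(\nu,\pi^*)\le\bar\Gamma}\mathbb E\,\mathrm{Gap}_\nu(\pi^*,\hat\pi).$$

The algorithm knows the problem and may return any history-dependent policy. The next theorem is proved in Appendix C.

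**Theorem 3.3.** *Let $\mathcal N$ be any convex family of atomless distributions. Suppose that $\gamma\ge1/2$, $\bar\Gamma\ge1$, $N\ge16$, $m\ge N^3$, and $u:=\bar\Gamma\log(m)/N<1$. For an absolute constant $c>0$,*

$$c\,H\,\omega_{\mathcal N}(u)\ \le\ \mathfrak R\ \le\ 361\,H\,\omega_{\mathcal N}(u).$$

*The same bounds hold if the constraint $\Gamma\le\bar\Gamma$ is replaced by $H^2C_{TV}\le\bar\Gamma$, or by $HC_{\mathsf h}\le\bar\Gamma$.*

The family therefore affects the minimax rate only through its decoding probabilities. Appendix D evaluates them for common shifts.

**Corollary 3.4.** *Let $d_0$ be atomless and $u<1$. In the first five rows, $\nu$ ranges over distributions with a density relative to $d_0$.*

| Family $\mathcal N$ | Order of $\omega_{\mathcal N}(u)$ |
|---|---|
| $\{d_0\}$ | $\sqrt u$ |
| $\nu\le Bd_0$, with $B\ge2$ | $\min\{1,\sqrt{Bu}\}$ |
| $\lVert\nu/d_0\rVert_{L^p(d_0)}\le B$, with $B\ge2$, $1<p<\infty$ | $\min\{1,(B^pu^{p-1})^{1/(2p-1)}\}$ |
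| $KL(\nu,d_0)\le R$, with $R>0$ fixed and $u\to0$ | $1/\log(1/u)$ |
| $TV(\nu,d_0)\le R\le1$ | $R+\sqrt u$ |
| Any law on $[0,L]^d$ plus Gaussian noise of covariance $\varsigma^2I$, as $u\to0$ | $\big(1+\frac{L}{\varsigma\sqrt{2\pi}}\big)^{d/2}\sqrt u$ |

*For the second and third rows with $B\ge8$, the lower bound of Theorem 3.3 also holds for the averaged gap, with a smaller absolute constant.*

The best $K$ depends on the coverage level one wishes to compete with. The next result, proved in Appendix E, describes what is possible without that knowledge.

**Theorem 3.5.** *Let $\mathcal N=\{d_0\}$ and write $\Gamma=\Gamma(d_0,\pi^*)$. Under the hypothesis of Theorem 3.1, parts (a) and (b) hold for all comparators with probability at least $1-\delta$.*

*(a) A data-driven choice of $K$ has averaged gap at most $63H\sqrt{\max\{\Gamma,1\}\,\epsilon_N}$.*

*(b) The choice $K=\lceil\epsilon_N^{-1/3}\rceil$ has statewise gap at most $15H(1+\sqrt\Gamma)\,\epsilon_N^{1/3}$.*

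*(c) Let $d_0$ be atomless, $\gamma\ge1/2$, $N\ge16$ and $N^3\le m<e^N$. Suppose an algorithm guarantees $\mathbb E\,\mathrm{Gap}_{d_0}\le H(1+\sqrt\Gamma)\,r_N$ for all problems, true models and comparators. Then $r_N\ge c(\log(m)/N)^{1/3}$.*

Part (a) recovers the known tuning-free rate for the averaged gap. Parts (b) and (c), with the radius of Theorem 3.2, show that the optimal tuning-free exponent for statewise bounds of this form is $1/3$.

## 4 Policy-guided Ensemble Adaptation

Our adversary chooses ensemble weights $q$ in the simplex $\Delta_\Phi$, and the planner responds to the resulting penalty. Define

$$\rho(P,Q)=\min\{\mathsf h^2(P,Q),\,H\cdot TV(P,Q)^2\},$$

$$\rho_\phi(s,a)=\rho\big(P_{\bar\phi}(\cdot|s,a),P_\phi(\cdot|s,a)\big),\qquad \rho_q=\sum_{\phi\in\Phi}q_\phi\rho_\phi .$$

**The planner.** Add a halting action $\bot$ that leads, in every model, to an absorbing state with zero reward and zero penalty. In deployment, $\bot$ is replaced by a fixed action and the policy continues with the same rule. Rewards are nonnegative, so this replacement can only increase values. It therefore suffices to analyze policies with halting.

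The planner solves

$$\begin{aligned}
Q_q(s,a)&=\mathbb E_{P_{\bar\phi}(\cdot|s,a)}\big[(1-\gamma)r+\gamma\hat v_q(s')\big]-K\rho_q(s,a),\\
Q_q(s,\bot)&=0,\qquad \hat v_q(s)=\sup_{a\in\mathcal A\cup\{\bot\}}Q_q(s,a).
\end{aligned}\tag{3}$$

This is a $\gamma$-contraction, and its solution satisfies $0\le\hat v_q\le1$. Call a stationary policy *$q$-greedy* if $\mathbb E_{a\sim\pi(s)}Q_q(s,a)\ge\hat v_q(s)-\xi$ at every state, where $\xi=3/(4KH)$. Given such a policy $\pi_q$, define its overestimation in model $\phi$ by

$$R_{q,\phi}(s)=\big[\hat v_q(s)-v^{\pi_q}_\phi(s)\big]_+\in[0,1].$$

The central fact, Lemma A.2, is that $\sum_\phi q_\phi R_{q,\phi}(s)\le7/K$ for every $q$ and every $s$. It holds however much the models disagree.

**The adversary.** Lemma A.4 constructs from $\mathcal N$ a reference distribution $\bar d$ such that

$$\mathbb E_\nu f\le\sigma_K(\mathcal N)\big(1+K\,\mathbb E_{\bar d}f\big)\qquad\text{for all }\nu\in\mathcal N\text{ and }f:\mathcal S\to[0,1].\tag{4}$$

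For $\mathcal N=\{d_0\}$ we take $\bar d=d_0$. The adversary favors models in which the planner overestimates most. We call $\hat q$ an *equilibrium* if

$$\max_{\phi\in\Phi}\mathbb E_{\bar d}R_{\hat q,\phi}=\sum_{\phi\in\Phi}\hat q_\phi\,\mathbb E_{\bar d}R_{\hat q,\phi}.\tag{5}$$

Lemma A.3 shows that one exists, and we set $\hat\pi=\pi_{\hat q}$. Eq. (5) turns the bound for an average ensemble member into a bound for every model in $\Phi$, including the true one.

## 5 Practical Algorithm

Multiplicative weights (Littlestone and Warmuth, 1994) avoids the computation of a fixed point.

**Algorithm 1.** Set $w_1(\phi)=1$ for $\phi\in\Phi$, and let $T=\lceil K\log(|\mathcal M|/\delta)\rceil$. For $t=1,\dots,T$:

1. Let $q_t\propto w_t$, and compute a $q_t$-greedy policy $\pi_{q_t}$ from Eq. (3).
2. Draw a fresh state $x_t\sim\bar d$.
3. Set $w_{t+1}(\phi)=w_t(\phi)\big(1+R_{q_t,\phi}(x_t)\big)$ for every $\phi\in\Phi$.

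Return the policy that draws $t$ uniformly at the start of an episode and then follows $\pi_{q_t}$.

**Theorem 5.1.** *Under the hypothesis of Theorem 3.1, with probability at least $1-2\delta$, the output of Algorithm 1 satisfies Eq. (2) for all $\nu\in\mathcal N$ and all $\pi^*$, with $24$ in place of $15$.*

The proof is in Appendix G. Each round makes one planning call in the fitted model and evaluates one policy in each model of $\Phi$. The number of planning calls is logarithmic in $|\mathcal M|$, while the evaluation cost is linear in $|\Phi|$.

## 6 Conclusion

Model-based concentrability suffices for statewise guarantees, although the maximin policy does not provide them. The cost of robustness to a convex atomless family of start distributions is determined, up to constants, by its decoding probabilities.

Our results assume a finite realizable class, and the lower bounds concern classes of size at least $N^3$. For the averaged gap at $d_0$ alone, we match the known worst-case rate and do not recover the variance-dependent refinement of Wang et al. (2024). Shifts in the transition kernel are not covered.

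## A Proof of Theorem 3.1

We need five lemmas. The first is a simulation lemma. It combines a Hellinger mean-variance inequality, as used by Wang et al. (2024), with the total-variance argument of Azar et al. (2013). Xi and Xie (2026) use a similar residual form of that argument. For $v:\mathcal S\to[0,1]$, write $f_v(r,s')=(1-\gamma)r+\gamma v(s')\in[0,1]$.

**Lemma A.1.** *Let $P,Q$ be kernels, $\pi$ a policy, $v:\mathcal S\to[0,1]$, and $b\ge0$ a bounded function. Suppose that, at every history,*

$$v(s_t)\ge\mathbb E_{a_t\sim\pi}\big[(Qf_v)(s_t,a_t)-b(s_t,a_t)\big].$$

*Along the trajectory of $\pi$ in $P$ started at $s$, put $\beta=\mathbb E\sum_t\gamma^tb(s_t,a_t)$ and $z=\mathbb E\sum_t\gamma^t\rho(P,Q)(s_t,a_t)$. Then*

$$v^\pi_P(s)-v(s)\le\beta+5\sqrt z.$$

*Proof.* Fix a state-action pair, and let $p,p'$ be densities of $P,Q$ there. Let $f$ take values in $[0,1]$. Integrate $f-Pf$ against

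$$p'-p=(\sqrt{p'}-\sqrt p)^2+2\sqrt p\,(\sqrt{p'}-\sqrt p).$$

Cauchy–Schwarz gives $|Pf-Qf|\le\mathsf h^2+2\mathsf h\sqrt{\mathrm{Var}_Pf}$. We also have $|Pf-Qf|\le TV$. Whichever term attains the minimum in $\rho$, it follows that

$$|Pf-Qf|\le\rho+2\sqrt{\rho\,(\mathrm{Var}_Pf+1/H)}.\tag{6}$$

Let $\mathbb E_t$ condition on the history up to $s_t$. Define

$$F_t=f_v(r_t,s_{t+1}),\qquad e_t=\mathbb E_t\big[(|Pf_v-Qf_v|+b)(s_t,a_t)\big],\qquad\mathcal E=\sum_t\gamma^t\,\mathbb Ee_t<\infty.$$

The hypothesis gives $\mathbb E_tF_t\le v(s_t)+e_t$. Telescoping,

$$v_P^\pi(s)-v(s)=\sum_t\gamma^t\,\mathbb E[F_t-v(s_t)]\le\min\{1,\mathcal E\}.\tag{7}$$

By convexity, $(1-F_t)^2\le(1-\gamma)+\gamma(1-v(s_{t+1}))^2$. Since $\mathbb E_tF_t$ and $v(s_t)$ lie in $[0,1]$, we also have $(1-\mathbb E_tF_t)^2\ge(1-v(s_t))^2-2e_t$. The law of total variance and a second telescoping sum give

$$\sum_t\gamma^t\,\mathbb E\,\mathrm{Var}_{P(\cdot|s_t,a_t)}f_v\le\sum_t\gamma^t\,\mathbb E\big[(1-F_t)^2-(1-\mathbb E_tF_t)^2\big]\le1+2\mathcal E.$$

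Now sum Eq. (6) along the trajectory and apply Cauchy–Schwarz:

$$\mathcal E\le\beta+z+2\sqrt{z(2+2\mathcal E)}\le\beta+z+4\sqrt{z\max\{1,\mathcal E\}}.$$

Dividing by $\sqrt{\mathcal E}$ when $\mathcal E>1$, we obtain $\min\{1,\mathcal E\}\le\beta+z+4\sqrt z$ in both cases. By Eq. (7), this proves the claim for $z\le1$. For $z>1$ the claim is trivial. ∎

**Lemma A.2.** *For every $q\in\Delta_\Phi$, every $q$-greedy policy $\pi_q$ and every state $s$, we have $\sum_\phi q_\phi R_{q,\phi}(s)\le7/K$.*

*Proof.* Let $z_\phi=\mathbb E\sum_t\gamma^t\rho_\phi(s_t,a_t)$ along $\pi_q$ in the model $\bar\phi$, started at $s$. Let $z_q=\sum_\phi q_\phi z_\phi$. Unrolling the greedy inequality gives

$$\hat v_q(s)\le v^{\pi_q}_{\bar\phi}(s)-Kz_q+\frac3{4K}.$$

Apply Lemma A.1 with $P=P_{\bar\phi}$, $Q=P_\phi$, $v=v_\phi^{\pi_q}$ and $b=0$. It gives $v^{\pi_q}_{\bar\phi}(s)-v^{\pi_q}_\phi(s)\le5\sqrt{z_\phi}$. Hence

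$$R_{q,\phi}(s)\le\frac3{4K}+\big[5\sqrt{z_\phi}-Kz_q\big]_+.$$

If $z_q=0$, the last term vanishes on the support of $q$. Otherwise, the AM–GM inequality bounds it by $25z_\phi/(4Kz_q)$, whose $q$-average is $25/(4K)$. ∎

**Lemma A.3.** *The greedy policies can be chosen so that an equilibrium $\hat q$ exists. It satisfies $\mathbb E_{\bar d}R_{\hat q,\phi}\le7/K$ for every $\phi\in\Phi$.*

*Proof.* By contraction, $\|Q_q-Q_{q'}\|_\infty\le2KH\|q-q'\|_1$. Cover $\Delta_\Phi$ by finitely many open balls, with centers $q^j$, on which $\|Q_q-Q_{q^j}\|_\infty\le\xi/3$. Choose a stationary $\pi^j$ that is greedy for $Q_{q^j}$ up to $\xi/3$. Then $\pi^j$ is $q$-greedy throughout the $j$-th ball.

Take a continuous partition of unity $(\psi_j)$ subordinate to this cover, and set $\pi_q(\cdot|s)=\sum_j\psi_j(q)\pi^j(\cdot|s)$. This policy is $q$-greedy. It is also continuous in $q$ in total variation, uniformly over $s$. Therefore $g_\phi(q)=\mathbb E_{\bar d}R_{q,\phi}$ is continuous.

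By Brouwer's theorem, the map $q\mapsto\mathrm{Proj}_{\Delta_\Phi}(q+g(q))$ has a fixed point $\hat q$. The optimality condition for Euclidean projection gives $\langle g(\hat q),q-\hat q\rangle\le0$ for all $q\in\Delta_\Phi$, which is Eq. (5). Lemma A.2 bounds the right side of Eq. (5) by $7/K$. ∎

The next lemma uses a greedy code construction of the kind analyzed by Barman and Fawzi (2018).

**Lemma A.4.** *For every $\mathcal N$ and $K$, some probability distribution $\bar d$ satisfies Eq. (4).*

*Proof.* Start from the zero measure $\zeta_0$. While some $\nu_{j+1}\in\mathcal N$ has $(\nu_{j+1}-\zeta_j)_+(\mathcal S)>\sigma_K$, set $\zeta_{j+1}=\zeta_j\vee\nu_{j+1}$. Each step adds mass greater than $\sigma_K$.

Partition the states according to which of $\nu_1,\dots,\nu_j$ has the largest density. This shows that $\zeta_j(\mathcal S)\le j\sigma_j\le K\sigma_K$ for $1\le j\le K$. The procedure must therefore stop before completing $K$ steps.

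The final measure $\zeta$ has mass at most $K\sigma_K$. It satisfies $\mathbb E_\nu f\le\sigma_K+\int f\,d\zeta$ for all $\nu\in\mathcal N$ and all $f$ with values in $[0,1]$. Let $\bar d$ be its normalization, or any distribution if $\zeta=0$. ∎

**Lemma A.5.** *With probability at least $1-\delta$, we have $\phi^*\in\Phi$, and for all $\nu$, $\pi^*$ and $\phi\in\Phi$,*

$$H\,\mathbb E_{d_\nu^{\pi^*}}\rho_\phi\le U:=20\,\Gamma(\nu,\pi^*)\,\epsilon_N.$$

*Proof.* Put $\ell=\log(2|\mathcal M|/\delta)/N$. For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Apply this to $Y=\mathsf h^2(P_\phi,P_{\phi^*})/2$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$\mathbb E_{d_\mu}\mathsf h^2(P_\phi,P_{\phi^*})\le2\,\mathbb E_{\mathcal D_\mu}\mathsf h^2(P_\phi,P_{\phi^*})+4\ell\qquad\text{for all }\phi\in\mathcal M.$$

Intersect this event with $\{\phi^*\in\Phi\}$. By Eq. (1) and the triangle inequality, the right side is at most $8\epsilon+4\ell$ for $\phi\in\Phi$. It is at most $2\epsilon+4\ell$ for $\phi=\bar\phi$. Since $TV\le\mathsf h$, both choices $D\in\{TV,\mathsf h\}$ satisfy

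$$\mathbb E_{d^{\pi^*}_\nu}D(P_\phi,P_{\bar\phi})^2\le2\,\mathbb E_{d^{\pi^*}_\nu}\big[D(P_\phi,P_{\phi^*})^2+D(P_{\bar\phi},P_{\phi^*})^2\big]\le C_D(\nu,\pi^*)(20\epsilon+16\ell).$$

The definitions of $\rho$ and $\Gamma$ complete the proof. ∎

**Proof of the theorem.** Work on the event of Lemma A.5, and fix $\nu\in\mathcal N$ and $\pi^*$. Let $Z_\phi(s)=\mathbb E\sum_t\gamma^t\rho_\phi(s_t,a_t)$ along $\pi^*$ in the true model, started at $s$. Then $\mathbb E_\nu Z_\phi\le U$ for every $\phi\in\Phi$.

For any $q$, Eq. (3) verifies the hypothesis of Lemma A.1 with $P=P_{\phi^*}$, $Q=P_{\bar\phi}$, $v=\hat v_q$ and $b=K\rho_q$. Thus

$$v^{\pi^*}_{\phi^*}-\hat v_q\le K\sum_\phi q_\phi Z_\phi+5\sqrt{Z_{\phi^*}}.$$

The right side is nonnegative. By Jensen's inequality and AM–GM,

$$\mathbb E_\nu\big[v^{\pi^*}_{\phi^*}-\hat v_q\big]_+\le KU+5\sqrt U\le2KU+\frac{25}{4K}\qquad\text{for every }q\in\Delta_\Phi.\tag{8}$$

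Since $\phi^*\in\Phi$, Lemma A.3 and Eq. (4) give $\mathbb E_\nu R_{\hat q,\phi^*}\le8\sigma_K$. Adding this to Eq. (8) and using $1/K\le\sigma_K$,

$$\mathrm{Gap}_\nu(\pi^*,\hat\pi)/H\le2KU+15\sigma_K.$$

This is Eq. (2). ∎

## B Proof of Theorem 3.2

Let $L_\phi$ be the likelihood, and condition on the observed state-action pairs. Then

$$\mathbb E\sqrt{L_\phi/L_{\phi^*}}=\prod_{i=1}^N\Big(1-\tfrac12\mathsf h^2(P_\phi,P_{\phi^*})(s_i,a_i)\Big)\le\exp\Big(-\tfrac N2\,\mathbb E_{\mathcal D_\mu}\mathsf h^2(P_\phi,P_{\phi^*})\Big).$$

By Markov's inequality, a model whose empirical squared distance from $\phi^*$ exceeds $\epsilon$ has $L_\phi\ge L_{\phi^*}$ with probability at most $\delta/(2|\mathcal M|)$. A union bound shows that, with probability at least $1-\delta/2$, no such model is an MLE. ∎

## C Proof of Theorem 3.3

**Upper bound.** Apply Theorems 3.1 and 3.2 with $\delta=1/m$, so that $\epsilon_N\le9\log(m)/N$. The expected gap is at most $H(360Ku+15\sigma_K+1/m)$. Since $1/m\le u$, the minimizing $K$ gives at most $361H\omega_{\mathcal N}(u)$.

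The lower bound has five steps.

**Step 1: a code from $\mathcal N$.** Let $K$ be the least integer with $Ku\ge\sigma_K$. Since $1/N\le u<1$, we have $2\le K\le N$. Moreover,

$$Ku\ge\tfrac12\,\omega_{\mathcal N}(u),\qquad \sigma_K\ge\tfrac{K-1}K\,\sigma_{K-1}\ge\tfrac{(K-1)^2}K\,u\ge\tfrac14Ku.$$

Put $\tau=Ku/64\le\sigma_K/16$. Choose $K$ distributions and disjoint sets whose masses sum to at least $K\sigma_K/2\ge8K\tau$. The distributions are atomless, so each set can be cut into pieces of mass $\tau$ under its own distribution, with a remainder below $\tau$. This produces at least $7K$ pieces.

Keeping $K$ pieces and relabeling, we obtain $\nu_1,\dots,\nu_K\in\mathcal N$ and disjoint sets $A_1,\dots,A_K$ with $\nu_k(A_k)=\tau$. By convexity, $\bar\nu=\frac1K\sum_k\nu_k\in\mathcal N$.

**Step 2: the models.** Let $n=\lfloor m/K\rfloor\ge\max\{256,\sqrt m\}$ and $\eta^2=\log(n)/(2N)\le1/2$. There are $Kn\le m$ models. Each has a *label* $k\in\{1,\dots,K\}$, with $n$ models per label. Give each model its own Rademacher function $\chi_\phi:[0,1]\to\{\pm1\}$. These functions are independent symmetric signs under Lebesgue measure.

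Adjoin states $o,w,\dagger,y_1,\dots,y_K$ to $\mathcal X$. At $x\in\mathcal X$ the reward is zero and there are three actions:

- *Safe* leads to $o$.
- *Probe* leads to $w$.
- *Risky* leads to $y_j$ if $x\in A_j$, and to $o$ if $x$ lies in none of these sets.

At the new states, actions have no effect:

- The states $o$ and $\dagger$ are absorbing, with rewards $5/6$ and $0$.
- The state $w$ is absorbing, with reward density $1+\eta\chi_\phi$ on $[0,1]$. Its mean reward is at most $3/4$.
- The state $y_j$ pays $1$. It is absorbing unless $j$ is the label of $\phi$, in which case it moves to $\dagger$ with probability $1-\gamma$ per step.

The behavior policy always probes. Hence $d_\mu$ is the same in every model and puts mass $\gamma$ on $w$.

Suppose the true label is $k$. Safe has value $\frac56\gamma H$, and probe has less. Risky has value $\gamma H$ on $A_j$ for $j\ne k$, and value $\gamma H/(1+\gamma)\le\frac23\gamma H$ on $A_k$.

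Let $a(x)$ be the probability that the learned policy first plays risky at $x$. On $A_k$, the learned policy loses at least $Ha(x)/12$ against safe. On $A_j$ with $j\ne k$, it loses at least $H(1-a(x))/12$ against risky.

**Step 3: the label is hidden.** We use the usual second-moment method for mixtures (Ingster and Suslina, 2003). Let $\mathbb P_0$ be the law of the data when $\eta=0$. Let $\mathbb P_k$ be the average law over models with label $k$.

The likelihood ratios $\Lambda_\phi$ relative to $\mathbb P_0$ satisfy $\mathbb E_0[\Lambda_\phi\Lambda_{\phi'}]=1$ for $\phi\ne\phi'$, and $\mathbb E_0\Lambda_\phi^2=(1+\gamma\eta^2)^N\le\sqrt n$. The chi-square divergence of $\mathbb P_k$ from $\mathbb P_0$ is thus at most $n^{-1/2}$, so

$$TV(\mathbb P_k,\mathbb P_0)\le\tfrac12n^{-1/4}\le\tfrac18.$$

Put $a_j=\tau^{-1}\int_{A_j}a\,d\nu_j\in[0,1]$. For a model $\phi$ with label $k$, define

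$$X_\phi=\mathbb E_\phi[a_k],\qquad Y_\phi=\mathbb E_\phi\Big[\frac1K\sum_{j\ne k}(1-a_j)\Big].$$

Let $\alpha=\frac1K\sum_j\mathbb E_0a_j$. The average of $X_\phi+Y_\phi$ over all models is at least

$$\alpha+\big(1-\tfrac1K\big)(1-\alpha)-\tfrac14\ge\tfrac14.$$

We may therefore fix a true model $\phi^*$, with label $k$, such that

$$\max\{X_{\phi^*},Y_{\phi^*}\}\ge1/8.\tag{9}$$

**Step 4: two comparators.** The first comparator always plays safe and starts from $\nu_k$. By Step 2, the expected gap is at least $H\tau X_{\phi^*}/12$.

For the second, put $\bar a(x)=\mathbb E_{\phi^*}a(x)$. For each $j\ne k$, choose $E_j\subseteq A_j$ with $\bar\nu(E_j)=\tau/K$ on which $1-\bar a$ is largest. Such a superlevel set exists because $\bar\nu(A_j)\ge\tau/K$ and ties can be split under an atomless measure.

On $A_j$, the measure $\nu_j/K$ has mass $\tau/K$ and is dominated by $\bar\nu$. Among all measures with these two properties, $\bar\nu|_{E_j}$ maximizes the integral of $1-\bar a$. Hence

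$$\int_{E_j}(1-\bar a)\,d\bar\nu\ge\frac1K\int_{A_j}(1-\bar a)\,d\nu_j=\frac\tau K\,\mathbb E_{\phi^*}[1-a_j].$$

The second comparator starts from $\bar\nu$, plays risky on $E=\bigcup_{j\ne k}E_j$, and plays safe elsewhere. It does not depend on the realized data. By Step 2, the expected gap is at least $H\tau Y_{\phi^*}/12$.

By Eq. (9), one of the two expected gaps is at least $H\tau/96\ge H\omega_{\mathcal N}(u)/12288$.

**Step 5: both comparators are covered.** The first visits only pairs on which all models agree, so both of its coefficients are zero.

For the second, take any $\phi\ne\phi^*$. At $w$ the two models have total variation distance $\eta/2$. Both denominators in the definition of $C_D$ are therefore at least $\gamma\eta^2/4\ge\eta^2/8$.

Among the states this comparator visits, the two models can differ only at $y_j$, where $j\neq k$ is the label of $\phi$. That state has occupancy at most $\tau/K$. There $TV=1/H$ and $\mathsf h^2\le2/H$. Using $\eta^2\ge\log(m)/(4N)$,

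$$\max\{H^2C_{TV},\,HC_{\mathsf h}\}\le\frac{16\,(\tau/K)}{\eta^2}\le\frac{Nu}{\log m}=\bar\Gamma.\tag{10}$$

This proves the lower bound under each of the three coverage constraints. ∎

## D Proof of Corollary 3.4

For the lower bounds on $\sigma_K$, partition the space into sets $A_k$ with $d_0(A_k)=1/K$. The distributions $\nu_k=(1-t)d_0+t\,d_0(\cdot|A_k)$ satisfy $\nu_k(A_k)\ge t$.

**One distribution.** Here $\sigma_K=1/K$.

**$L^p$ balls, including $p=\infty$.** Put $\theta=1-1/p$. Hölder's inequality and concavity give $\sigma_K\le BK^{-\theta}$. The density of $\nu_k$ has norm at most $1+tK^\theta$, so $\sigma_K\ge\min\{1,\frac B2K^{-\theta}\}$. Balancing $Ku$ against $BK^{-\theta}$ gives the second and third rows.

**KL balls.** For $K\ge2$, Fano's inequality gives $\sigma_K\le(R+\log2)/\log K$. Convexity gives $KL(\nu_k,d_0)\le t\log K$, so $\sigma_K\ge\min\{1,R/\log K\}$. For the upper bound on $\omega_{\mathcal N}$, take $K=\lceil u^{-1/2}\rceil$. For the lower bound, treat $K\le1/u$ and $K>1/u$ separately.

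**TV balls.** Taking $t=R$ gives $\max\{R,1/K\}\le\sigma_K\le R+1/K$.

**Gaussian noise.** The pointwise supremum of the Gaussian densities centered in $[0,L]^d$ has integral $B=(1+L/(\varsigma\sqrt{2\pi}))^d$. Hence $K\sigma_K\le B$. A dense sequence of centers and monotone convergence show that $K\sigma_K\uparrow B$. Therefore $\omega_{\mathcal N}(u)\sim2\sqrt{Bu}$ as $u\to0$.

**The averaged gap.** Let $\mathcal N$ be an $L^p$ ball with $B\ge8$. Split $\mathcal X$ into sets $\mathcal X_0,\mathcal X_1$ of $d_0$-mass $1/2$. Carry out Appendix C with all $A_j\subseteq\mathcal X_1$, using the $L^p$ ball of radius $B/4$ around $d_0(\cdot|\mathcal X_1)$. Its modulus $\omega$ has the same order as $\omega_{\mathcal N}$, and its members have density norm at most $B/2$ in $L^p(d_0)$.

Replace the two start distributions in Step 4 by

$$\nu_k|_{A_k}+(1-\tau)\,d_0(\cdot|\mathcal X_0)\qquad\text{and}\qquad\bar\nu|_E+(1-\bar\nu(E))\,d_0(\cdot|\mathcal X_0).$$

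Both have density norm at most $B/2+2\le B$, so both lie in $\mathcal N$. The loss estimates and Eq. (10) are unchanged. Each comparator is now optimal from almost every start state, so its averaged and statewise gaps coincide. ∎

## E Proof of Theorem 3.5

**(a)** Compute an equilibrium for each $K\in\{1,\dots,N\}$, and select the one that maximizes $\mathbb E_{d_0}\hat v_{\hat q}-7/K$. The event of Lemma A.5 does not depend on $K$. On that event, Lemma A.3 shows that each score is a lower bound on the true normalized return of its policy.

Put $U'=20\max\{\Gamma,1\}\epsilon_N\ge1/N$. By Eq. (8), the averaged gap of the selected policy is at most

$$H\min_{K\le N}\big\{KU'+5\sqrt{U'}+7/K\big\}.$$

If $U'\le1$, the choice $K=\lceil U'^{-1/2}\rceil$ bounds this by $14H\sqrt{U'}$. If $U'>1$, the gap is at most $H\le14H\sqrt{U'}$. Finally, $14\sqrt{20}\le63$.

**(b)** We may assume $\epsilon_N\le1$. The gap is at most $H$, so Eq. (2) gives

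$$\mathrm{Gap}_{d_0}/H\le\min\{1,80\Gamma\epsilon_N^{2/3}\}+15\epsilon_N^{1/3}\le(9\sqrt\Gamma+15)\,\epsilon_N^{1/3}.$$

**(c)** Put $\kappa=(\log(m)/N)^{1/3}<1$ and $K=\lceil1/\kappa\rceil\in[2,N]$. Use Steps 2 and 3 of Appendix C with $\nu_j=d_0$ and a partition into sets $A_j$ of mass $\tau=1/K$.

The safe comparator has $\Gamma=0$, and the expected gap against it is at least $HX_{\phi^*}/(12K)$. Against the comparator that plays risky on all of $\bigcup_{j\ne k}A_j$, the expected gap is at least $HY_{\phi^*}/12$. Step 5, with occupancy $1/K$ in place of $\tau/K$, shows that this comparator has $\Gamma\le16/(K\eta^2)\le64/\kappa^2$.

By Eq. (9), either $r_N\ge1/(96K)$ or $(1+8/\kappa)\,r_N\ge1/96$. In both cases $r_N\ge\kappa/864$. ∎

## F Discussion on the Size of the Uncertainty Set

Chen et al. take a union bound over $\Phi$, which depends on the data. The following example shows that the realized size $|\Phi|$ cannot be used in their bound.

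Take $n\gg N^2$ absorbing states, with $d_0$ uniform. Action 2 pays $1/2$ in every model. Action 1, which the behavior policy always plays, pays $1$ in the true model. For each set $G$ of $N$ states, add a model in which action 1 pays $1$ on $G$ and $0$ elsewhere.

With $\epsilon=0$, the KL ball always contains $\phi^*$. With probability at least $1-N^2/n$, the sampled states are distinct, and then $|\Phi|=2$. The maximin policy plays action 2 at every unsampled state. It loses $\frac H2(1-N/n)$ against the behavior policy, whose coefficient is $1$. A bound involving only $\log|\Phi|$ would tend to zero as $N$ grows. Taking the union bound over $\mathcal M$ repairs this step of their proof.

## G Proof of Theorem 5.1

Condition on a dataset in the event of Lemma A.5. By Lemma A.2, each round multiplies the total weight by at most $1+7/K$. Hence

$$\log w_{T+1}(\phi^*)\le\log|\mathcal M|+7T/K.$$

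Let $g_t=\mathbb E_{\bar d}R_{q_t,\phi^*}$, which is determined before $x_t$ is drawn. Since $1/(1+x)\le1-x/2$ on $[0,1]$, the process $\exp(\frac12\sum_{i\le t}g_i)/w_{t+1}(\phi^*)$ is a nonnegative supermartingale started at $1$. By Markov's inequality, with probability at least $1-\delta$,

$$\frac1T\sum_{t=1}^Tg_t\le\frac{14}K+\frac{2\log(|\mathcal M|/\delta)}T\le\frac{16}K.$$

Apply Eq. (4) to $f=\frac1T\sum_tR_{q_t,\phi^*}$. It gives $\mathbb E_\nu f\le17\sigma_K$ for all $\nu\in\mathcal N$.

Eq. (8) holds for every $q_t$, and the value of the returned policy is the average of the values of the policies $\pi_{q_t}$. By convexity of the positive part,

$$\mathrm{Gap}_\nu(\pi^*,\hat\pi)/H\le2KU+\frac{25}{4K}+17\sigma_K\le40K\,\Gamma(\nu,\pi^*)\,\epsilon_N+24\,\sigma_K.\qquad∎$$
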